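\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cplus}{\mathbb C_+}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Pzeroone}{\mathcal P_{0,1}}
\newcommand{\bb}{\mathbf b}
\newcommand{\semi}{\mathbf s}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Complete Monotonicity and Entropic Inequalities\\ in the Boolean Central Limit Theorem}
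\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which inequalities relate the entropies of the successive normalized sums in the Boolean central limit theorem. For every centered law $\mu$ with variance one and finite Boolean entropy, we prove that
\[
\Gamma(\mu_n\mid\bb)=\int_0^\infty\frac{y}{n+y}\,dg_\mu(y),
\]
where $g_\mu$ is a continuous nondecreasing function given explicitly by a free heat flow. The relative entropy is therefore a Stieltjes function of $n$, and in particular completely monotone. It obeys no further continuous homogeneous inequality. For instance, a finite sum $\sum_n c_n\Gamma(\mu_n\mid\bb)$ is nonnegative for all such laws if and only if $\sum_n c_n/(n+y)\ge0$ for all $y\ge0$. For the class of symmetric laws of arbitrary variance with compact support away from the origin, we also find all smooth even test functions whose mean has a $j$th derivative of prescribed sign along the flow. This rests on a formula expressing the Boolean powers of a compactly supported law as averages over a free heat flow.
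\end{abstract}

\tableofcontents

\section{Introduction}
Let $X_1,X_2,\ldots$ be independent copies of a centered random variable with variance one and finite Shannon entropy, and let $H_n$ be the relative entropy of $(X_1+\cdots+X_n)/\sqrt n$ with respect to the Gaussian law. Barron \cite{Barron} proved that $H_n\to0$. Artstein, Ball, Barthe and Naor \cite{ABBN} proved that $H_n$ is nonincreasing. Under a finite fourth moment, Bobkov, Chistyakov and G\"otze \cite{BCG} showed that $nH_n\to(\mathbb EX_1^3)^2/12$. Much less is known about the shape of the sequence $(H_n)$. Yu \cite{Yu} raised the possibility that, for special classes of laws, relative entropy is completely monotone in the number of summands.

Free probability has the same three results for Voiculescu's free entropy. Monotonicity is due to Shlyakhtenko \cite{Shl}, convergence to Wang \cite{Wang}, and the rate to Chistyakov and G\"otze \cite{CG}.

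For the Boolean convolution $\uplus$ of Speicher and Woroudi \cite{SW}, the central limit law is $\bb=\frac12(\delta_{-1}+\delta_1)$. The corresponding entropy, introduced by Pan \cite{Pan0}, is
\[
\Gamma(\mu)=\int_\R\log|x|\,d\mu(x).
\]
Let $\Pzeroone$ be the set of centered laws with variance one. On this set the relative entropy is $\Gamma(\mu\mid\bb)=-\Gamma(\mu)$. For $t>0$, let $\mu_t$ be the dilation of $\mu^{\uplus t}$ by $t^{-1/2}$, so that $\mu_n$ is the law of the normalized sum of $n$ Boolean independent copies. The entropy $\Gamma(\mu_t)$ is nondecreasing in $t$ \cite{Pan0}. C\'ebron and Pan \cite{CP} introduced the Boolean Fisher information and proved its monotonicity for bounded symmetric variables. Recently, Pan \cite{Pan} showed that $\Gamma(\mu_t\mid\bb)\to0$ for every $\mu\in\Pzeroone$ of finite entropy, and computed the coefficient of $n^{-1}\log n$ under a finite fourth moment. The four-point laws solved explicitly in \cite[Example 4.1]{Pan} attain that rate.

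The explicit formulas of \cite{Pan} suggest asking for much more than monotonicity and a rate:
\begin{center}
\emph{What are all the inequalities satisfied by $\Gamma(\mu_1\mid\bb),\ldots,\Gamma(\mu_N\mid\bb)$?}
\end{center}
We answer this for linear inequalities, and more generally for continuous homogeneous ones. The answer passes through free probability.

Each $\mu\in\Pzeroone$ has a \emph{Nevanlinna measure}, the probability measure $\nu$ with $1/G_\mu(z)=z-G_\nu(z)$, where $G$ denotes the Cauchy transform. Let $\semi_y$ be the centered semicircle law of variance $y$. The Cauchy transform of the free convolution $\nu\boxplus\semi_y$ extends continuously from the upper half-plane to $\R$, and we set
\begin{equation}\label{eq:g-intro}
g_\mu(y)=\log\Bigl(\sqrt y\,\bigl|G_{\nu\boxplus\semi_y}(0)\bigr|\Bigr),\qquad y>0.
\end{equation}

\begin{theorem}\label{thm:stieltjes}
Let $\mu\in\Pzeroone$ with $\Gamma(\mu)>-\infty$. Then $g_\mu$ is finite, continuous and nondecreasing, it tends to $0$ at infinity, and
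\begin{equation}\label{eq:main}
\Gamma(\mu_t\mid\bb)=\int_0^\infty\frac{y}{t+y}\,dg_\mu(y),\qquad t>0.
\end{equation}
In particular, if $\mu\ne\bb$, then $(-1)^j\frac{d^j}{dt^j}\Gamma(\mu_t\mid\bb)>0$ for all $j\ge0$ and $t>0$.
\end{theorem}

No symmetry and no moment beyond the second are assumed. Formula \eqref{eq:main} also shows that $n\Gamma(\mu_n\mid\bb)$ is nondecreasing. Its classical analogue is therefore false, since $nH_n\to0$ for symmetric laws with a finite fourth moment.

The second theorem is a converse. Let $\mathcal C_N\subset\R^N$ be the closed convex cone generated by the vectors $\bigl(\frac1{1+y},\ldots,\frac1{N+y}\bigr)$, $y\ge0$.

\begin{theorem}\label{thm:cone}
The positive multiples of the vectors $\bigl(\Gamma(\mu_n\mid\bb)\bigr)_{n=1}^N$, with $\mu\in\Pzeroone$ of finite entropy, form a dense subset of $\mathcal C_N$. Moreover, for $c_1,\ldots,c_N\in\R$ the following are equivalent:
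\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_{n=1}^Nc_n\Gamma(\mu_n\mid\bb)\ge0$ for every $\mu\in\Pzeroone$ of finite entropy;
\item this sum is bounded below over the symmetric four-point laws in $\Pzeroone$;
\item $\sum_{n=1}^N c_n/(n+y)\ge0$ for every $y\ge0$.
\end{enumerate}
If these conditions hold and $c\neq0$, then equality in \textup{(a)} occurs only for $\mu=\bb$.
\end{theorem}

For example, write $d_n=\Gamma(\mu_n\mid\bb)$ with $\mu\ne\bb$. The complete list of homogeneous constraints on the first three terms is
\begin{equation}\label{eq:three}
\frac{d_1+3d_3}{4}\le d_2\le\frac{2d_1d_3}{d_1+d_3}.
\end{equation}

We next ask which other test functions behave like the logarithm. For symmetric laws there is a complete answer at every order.

\begin{theorem}\label{thm:functionals}
Let $j\ge1$ and $\phi\in C^{j+2}(0,\infty)$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
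\item for every symmetric law $\mu$, of any variance, with compact support in $\R\setminus\{0\}$,
\[
(-1)^j\frac{d^j}{dt^j}\int_\R\phi(x^2)\,d\mu_t(x)\ge0\qquad\text{for all }t\ge1;
\]
\item $\dfrac{d^{j+2}}{da^{j+2}}\bigl(a^j\phi(a)\bigr)\ge0$ for all $a>0$.
\end{enumerate}
\end{theorem}

This follows from an identity which requires no symmetry. It expresses all the Boolean powers of a law through a single free heat flow.

\begin{theorem}\label{thm:average}
Let $\mu$ be compactly supported, with mean $m$ and variance $v>0$. Define $\nu$ by $1/G_\mu(z)=z-m-vG_\nu(z)$, and put $\lambda_y=\nu\boxplus\semi_{yv}\boxplus\delta_{ym}$. For all $f\in C^2(\R)$ and $t>0$,
\begin{equation}\label{eq:average}
\int_\R f\,d\mu^{\uplus t}
=f(tm)+v\int_0^\infty\!\!\int_\R f''\Bigl(\frac{tx}{t+y}\Bigr)\,d\lambda_y(x)\,\frac{t^2y\,dy}{(t+y)^3}.
\end{equation}
\end{theorem}

We obtain three further results along the way. A symmetric law in $\Pzeroone$ of finite entropy is determined, among such laws, by its entropy sequence (Corollary~\ref{cor:determine}). The Fuglede--Kadison determinant of a sum of free identically distributed self-adjoint variables of finite variance satisfies a sharp lower bound (Corollary~\ref{cor:free}). The Boolean Fisher information of a symmetric law, when finite, is completely monotone along the flow (Corollary~\ref{cor:fisher}).

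Several ingredients have precedents. The relation between the convolution powers of $\mu$ and the free heat flow of $\nu$ was found by Belinschi and Nica \cite{BN}. For laws on $(0,\infty)$, Haagerup and M\"oller \cite[Proposition 1]{HM} expressed $\int\log x\,d\mu$ as an integral of the logarithm of the $S$-transform. Proposition~\ref{prop:representation} extends their formula to laws of finite variance on the whole line, whose $S$-transform was constructed by Arizmendi, Hasebe and Kitagawa \cite{AHK}. It also supplies the monotonicity that makes $dg_\mu$ a positive measure. The idea behind Theorems~\ref{thm:functionals} and~\ref{thm:average}, namely to control all derivatives of a spectral average by one positive measure on the plane, comes from Hein\"avaara's tracial joint spectral measures \cite{Hei}. His work extends Stahl's theorem \cite{Stahl} and concerns traces of linear matrix pencils. Formula \eqref{eq:average} is a counterpart for Boolean powers, and we prove it directly.

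\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes notation and states the facts we need about the free heat flow. Section~\ref{sec:entropy} contains the representation of Boolean entropy, Theorem~\ref{thm:stieltjes} and their consequences. Theorem~\ref{thm:cone} is proved in Section~\ref{sec:cone}. Section~\ref{sec:functionals} treats Theorems~\ref{thm:average} and~\ref{thm:functionals}, followed by the Fisher information.

\section{Preliminaries}\label{sec:prelim}

\subsection{Boolean convolution and the central limit flow}
For a probability measure $\mu$ on $\R$ and $z\in\Cplus$, put
\[
G_\mu(z)=\int_\R\frac{d\mu(x)}{z-x},\qquad F_\mu=\frac1{G_\mu},\qquad K_\mu(z)=z-F_\mu(z).
\]
Then $\Im K_\mu\le0$. For every $t>0$ there is a law $\mu^{\uplus t}$ with $K_{\mu^{\uplus t}}=tK_\mu$ \cite{SW}. We write $D_c$ for the dilation by $c$, and define $\mu_t=D_{1/\sqrt t}\,\mu^{\uplus t}$ for every law $\mu$, centered or not. Thus
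\begin{equation}\label{eq:flow}
K_{\mu_t}(z)=\sqrt t\,K_\mu(\sqrt t\,z).
\end{equation}
Let $\mu^{(2)}$ be the image of $\mu$ under $x\mapsto x^2$. If $\mu$ is symmetric, then $zK_\mu(z)=K_{\mu^{(2)}}(z^2)$, and hence
\begin{equation}\label{eq:square}
(\mu_t)^{(2)}=D_{1/t}\bigl((\mu^{(2)})^{\uplus t}\bigr).
\end{equation}

Let $\Ptwo$ be the set of laws with finite, nonzero variance. By the Nevanlinna representation, $\mu$ has mean $m$ and variance $v>0$ exactly when
\begin{equation}\label{eq:nevanlinna}
K_\mu=m+vG_\nu
\end{equation}
for a probability measure $\nu$, and every triple $(m,v,\nu)$ occurs \cite{SW}. If $\mu$ has compact support, so does $\nu$.

As in \cite[Section 2.4]{Pan}, Fubini's theorem gives, for $\mu\in\Ptwo$ of finite entropy,
\begin{equation}\label{eq:axis}
-\Gamma(\mu)=\frac12\int_0^\infty\Bigl(\int_\R\frac{s\,d\mu(x)}{x^2+s}-\frac{s}{1+s}\Bigr)\frac{ds}s.
\end{equation}
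For any law, the inner integral can be computed from
\begin{equation}\label{eq:h}
\int_\R\frac{s\,d\mu(x)}{x^2+s}=\Re\frac{1}{1-K_\mu(z)/z},\qquad z=i\sqrt s.
\end{equation}

\subsection{Stieltjes functions}
A smooth function $f$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. It is a \emph{Bernstein function} if $f\ge0$ and $f'$ is completely monotone. It is a \emph{Stieltjes function} if $f(t)=c+\int_{[0,\infty)}(t+y)^{-1}d\sigma(y)$ with $c\ge0$ and $\sigma$ a positive measure. Stieltjes functions are completely monotone. Products of completely monotone functions are completely monotone, and the first two classes are stable under positive mixtures that are finite everywhere. See \cite{SSV} for these facts.

\subsection{The free heat flow}
Fix $\mu\in\Ptwo$, with $(m,v,\nu)$ as in \eqref{eq:nevanlinna}. For $y>0$ set
\begin{equation}\label{eq:Omega}
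\lambda_y=\nu\boxplus\semi_{yv}\boxplus\delta_{ym},\qquad
\Omega_y(z)=z-ym-yv\,G_{\lambda_y}(z),
\end{equation}
and let $\Omega_0(z)=z$. We use the following results of Biane \cite{Biane}: $G_{\lambda_y}=G_\nu\circ\Omega_y$ on $\Cplus$, the function $G_{\lambda_y}$ extends continuously to $\Cplus\cup\R$, and $|G_{\lambda_y}|\le(yv)^{-1/2}$. In particular,
\begin{equation}\label{eq:Omega-bound}
\Im\Omega_y(z)\ge\Im z,\qquad|\Omega_y(z)-z|\le y|m|+\sqrt{yv},\qquad z\in\Cplus\cup\R.
\end{equation}
The next lemma is standard. We include the proof because its strict inequality is the source of all positivity in Section~\ref{sec:entropy}.

\begin{lemma}\label{lem:fixed}
For $y\ge0$ and $z\in\Cplus$, the point $w=\Omega_y(z)$ is the only solution in $\Cplus$ of
\begin{equation}\label{eq:fixed}
w+yK_\mu(w)=z.
\end{equation}
It satisfies $y|K_\mu'(w)|<1$ and depends smoothly on $(y,z)\in[0,\infty)\times\Cplus$.
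\end{lemma}

\begin{proof}
The identity $G_{\lambda_y}=G_\nu\circ\Omega_y$ shows that $\Omega_y(z)$ is a solution. For any solution $w\in\Cplus$, taking imaginary parts gives
\[
yv\int_\R\frac{d\nu(x)}{|w-x|^2}=1-\frac{\Im z}{\Im w}<1.
\]
Hence $y|K'_\mu(w)|<1$. Two distinct solutions $w,\tilde w$ would satisfy $yv\int(w-x)^{-1}(\tilde w-x)^{-1}d\nu(x)=1$, which contradicts the Cauchy--Schwarz inequality. Smoothness follows from uniqueness and the implicit function theorem.
\end{proof}

The free convolution powers $\mu^{\boxplus p}$, $p\ge1$, satisfy $(\mu^{\boxplus p})^{\boxplus q}=\mu^{\boxplus pq}$. By \cite{BB}, one has $F_{\mu^{\boxplus(1+y)}}(z)=F_\mu(w)$ with $w$ as in \eqref{eq:fixed}. Therefore
\begin{equation}\label{eq:free-power}
F_{\mu^{\boxplus(1+y)}}(z)=\frac{(1+y)\Omega_y(z)-z}{y}=z-(1+y)\bigl(m+vG_{\lambda_y}(z)\bigr).
\end{equation}
This is a form of the relation in \cite{BN}, and it shows that $\mu^{\boxplus p}\in\Ptwo$. Define
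\begin{equation}\label{eq:g}
\omega_\mu(y)=\Omega_y(0),\qquad g_\mu(y)=\log\frac{|\omega_\mu(y)|}{\sqrt y}\in[-\infty,\infty).
\end{equation}
For $\mu\in\Pzeroone$ this agrees with \eqref{eq:g-intro}.

Arizmendi, Hasebe and Kitagawa \cite[Theorem 1.1(1)]{AHK} proved that, for every law $\mu$, the reciprocal $S$-transform
\[
T_\mu(u)=u\lim_{z\to0,\ \Im z<0}F_{\mu^{\boxplus(-1/u)}}(z)
\]
is continuous on $(-1,0)$. By \eqref{eq:free-power}, $|T_\mu(-1/(1+y))|=|\omega_\mu(y)|/y$. Hence $|\omega_\mu|$ is continuous on $(0,\infty)$.

\section{Entropy along the Boolean central limit theorem}\label{sec:entropy}

\subsection{A representation of Boolean entropy}

\begin{proposition}\label{prop:representation}
For every $\mu\in\Ptwo$, the function $g_\mu$ is nondecreasing, $g_{\mu_t}(y)=g_\mu(ty)$ for all $t,y>0$, and
\begin{equation}\label{eq:representation}
\Gamma(\mu)=\int_0^\infty\frac{g_\mu(y)}{(1+y)^2}\,dy
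\end{equation}
as an identity in $[-\infty,\infty)$.
\end{proposition}

\begin{proof}
Write $K=K_\mu$ and $\omega=\omega_\mu$. By \eqref{eq:flow} and the uniqueness in Lemma~\ref{lem:fixed}, the function \eqref{eq:Omega} attached to $\mu_t$ is $t^{-1/2}\Omega_{ty}(\sqrt t\,z)$. This gives $g_{\mu_t}(y)=g_\mu(ty)$.

For $0<\varepsilon\le1$ and $y>0$, set
\[
w_\varepsilon(y)=\Omega_y\bigl(i\varepsilon(1+y)\bigr),\qquad a_\varepsilon(y)=w_\varepsilon(y)-i\varepsilon.
\]
For fixed $y$, both tend to $\omega(y)$ as $\varepsilon\downarrow0$. Equation \eqref{eq:fixed} yields
\begin{equation}\label{eq:a}
a_\varepsilon=y\bigl(i\varepsilon-K(w_\varepsilon)\bigr),\qquad F_\mu(w_\varepsilon)=\frac{1+y}{y}\,a_\varepsilon.
\end{equation}
Since $\Im w_\varepsilon\ge\varepsilon(1+y)$ and $\Im K\le0$, we have
\begin{equation}\label{eq:a-bounds}
\varepsilon y\le|a_\varepsilon(y)|\le y\bigl(\varepsilon+|m|+v/\varepsilon\bigr).
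\end{equation}

\medskip
\noindent\textbf{Monotonicity.}
Differentiating the first identity of \eqref{eq:a} gives
\[
y\,\frac{a_\varepsilon'(y)}{a_\varepsilon(y)}=\frac1{1+yK'(w_\varepsilon(y))}.
\]
The map $q\mapsto1/(1+q)$ sends the open unit disc onto the half-plane $\{\Re>1/2\}$. By Lemma~\ref{lem:fixed}, the right-hand side thus has real part larger than $1/2$. Hence $|a_\varepsilon(y)|/\sqrt y$ is increasing. Letting $\varepsilon\downarrow0$ shows that $g_\mu$ is nondecreasing. In particular $|a_\varepsilon|$ and $|\omega|$ are nondecreasing.

\medskip
\noindent\textbf{Integration along the curve.}
Let $U(z)=\int\log|z-x|\,d\mu(x)$. This function is upper semicontinuous on $\mathbb C$, and $U(0)=\Gamma(\mu)$. On $\Cplus$ it is the real part of a primitive of $G_\mu$. By the second identity of \eqref{eq:a},
\[
\frac d{dy}U(w_\varepsilon)=\Re\frac{a_\varepsilon'}{F_\mu(w_\varepsilon)}=\frac y{1+y}\,\frac d{dy}\log|a_\varepsilon|.
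\]
Consequently,
\[
\frac d{dy}\Bigl[U(w_\varepsilon)-\frac y{1+y}\log|a_\varepsilon|\Bigr]=-\frac{\log|a_\varepsilon|}{(1+y)^2}.
\]
As $y\to\infty$, the point $w_\varepsilon(y)$ tends to infinity nontangentially, by \eqref{eq:a-bounds} and $\Im w_\varepsilon\ge\varepsilon(1+y)$. Dominated convergence gives $U(w_\varepsilon)-\log|w_\varepsilon|\to0$. Also $|w_\varepsilon|/|a_\varepsilon|\to1$ and $\log|a_\varepsilon|=o(y)$, so the bracket tends to $0$. Thus, for $Y>0$,
\begin{equation}\label{eq:tail}
\int_Y^\infty\frac{\log|a_\varepsilon(y)|}{(1+y)^2}\,dy=U\bigl(w_\varepsilon(Y)\bigr)-\frac Y{1+Y}\log|a_\varepsilon(Y)|.
\end{equation}
Letting $Y\downarrow0$ and using \eqref{eq:a-bounds} again, we get
\begin{equation}\label{eq:whole}
\int_0^\infty\frac{\log|a_\varepsilon(y)|}{(1+y)^2}\,dy=U(i\varepsilon).
\end{equation}

\medskip
\noindent\textbf{Removal of the regularization.}
Put $I=\int_0^\infty(1+y)^{-2}\log|\omega(y)|\,dy$. Since $\int_0^\infty(1+y)^{-2}\log y\,dy=0$, we must show that $I=\Gamma(\mu)$.

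By \eqref{eq:Omega-bound}, $|a_\varepsilon(y)|\le C(1+y)$ with $C$ independent of $\varepsilon$. Since $\Gamma(\mu)\le U(i\varepsilon)$, the reverse Fatou lemma applied to \eqref{eq:whole} gives $\Gamma(\mu)\le I$. This settles the case $I=-\infty$.

Suppose that $I>-\infty$. The monotone function $|\omega|$ is then strictly positive. Fix $Y>0$. For $y\ge Y$ we have $|a_\varepsilon(y)|\ge|a_\varepsilon(Y)|$, and $|a_\varepsilon(Y)|\to|\omega(Y)|>0$. So dominated convergence applies to the left-hand side of \eqref{eq:tail}. By the upper semicontinuity of $U$,
\[
\int_Y^\infty\frac{\log|\omega(y)|}{(1+y)^2}\,dy\le U\bigl(\omega(Y)\bigr)-\frac Y{1+Y}\log|\omega(Y)|.
\]
Now let $Y\downarrow0$. By \eqref{eq:Omega-bound}, $\omega(Y)\to0$, so $\limsup U(\omega(Y))\le\Gamma(\mu)$. For small $Y$, monotonicity gives
\[
0\le-Y\log|\omega(Y)|\le-\int_0^Y\log|\omega(y)|\,dy\longrightarrow0.
\]
Hence $I\le\Gamma(\mu)$.
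\end{proof}

\begin{remark}
In the notation of \cite{AHK}, identity \eqref{eq:representation} reads $\int\log|x|\,d\mu=\int_0^1\log|T_\mu(-u)|\,du$. This is the announced extension of the Haagerup--M\"oller formula. The monotonicity of $g_\mu$ says that $\sqrt{(1-u)/u}\,|T_\mu(-u)|$ is nonincreasing on $(0,1)$.
\end{remark}

\subsection{Complete monotonicity}

\begin{proof}[Proof of Theorem~\ref{thm:stieltjes}]
By Proposition~\ref{prop:representation}, $g_\mu$ is nondecreasing and integrable against $(1+y)^{-2}dy$. It is therefore finite, and it is continuous because $|\omega_\mu|$ is. Applying the proposition to $\mu_t$ gives
\begin{equation}\label{eq:Gamma-t}
\Gamma(\mu_t)=\int_0^\infty\frac{g_\mu(ty)}{(1+y)^2}\,dy=\int_0^\infty g_\mu(u)\,\frac{t\,du}{(t+u)^2}.
\end{equation}
By monotone convergence, $\Gamma(\mu_t)\to g_\mu(\infty)$ as $t\to\infty$. On the other hand, $\Gamma(\mu_t)\to0$ for $\mu\in\Pzeroone$ of finite entropy \cite[Theorem 1.2]{Pan}. So $g_\mu(\infty)=0$ and $-g_\mu(u)=\int_u^\infty dg_\mu(y)$. Insert this in \eqref{eq:Gamma-t}. Since $\int_0^yt(t+u)^{-2}du=y/(t+y)$, Tonelli's theorem gives \eqref{eq:main}.

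The integral in \eqref{eq:main} is finite at $t=1$, hence for all $t>0$, and
\[
(-1)^j\frac{d^j}{dt^j}\Gamma(\mu_t\mid\bb)=j!\int_0^\infty\frac{y\,dg_\mu(y)}{(t+y)^{j+1}}.
\]
This is positive unless $dg_\mu=0$. In that case $\Gamma(\mu)=0$, so $x^2=1$ almost surely by the equality case of Jensen's inequality. As $\mu$ is centered, $\mu=\bb$.
\end{proof}

\begin{example}[A nonsymmetric two-point law]\label{ex:two-point}
Let $\mu\in\Pzeroone$ be the law carried by $1\pm\sqrt2$, for which $\nu=\delta_2$. Here $\omega_\mu(y)$ solves $\omega^2-2\omega+y=0$. One finds $\omega_\mu(y)=1-\sqrt{1-y}$ for $y\le1$ and $|\omega_\mu(y)|=\sqrt y$ for $y\ge1$. Hence
\[
\Gamma(\mu_t\mid\bb)=\int_0^1\frac{dy}{2(t+y)\sqrt{1-y}}=\frac{\operatorname{arsinh}(t^{-1/2})}{\sqrt{1+t}}.
\]
This can be checked directly. If $\sinh\theta=t^{-1/2}$, then $\mu_t$ has atoms $e^\theta$ and $-e^{-\theta}$, with masses proportional to $e^{-\theta}$ and $e^{\theta}$. Thus $-\Gamma(\mu_t)=\theta\tanh\theta$.
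\end{example}

\begin{corollary}\label{cor:determine}
Let $\mu,\mu'\in\Pzeroone$ be symmetric laws of finite entropy. If $\Gamma(\mu_n)=\Gamma(\mu'_n)$ for all integers $n\ge1$, then $\mu=\mu'$.
\end{corollary}

\begin{proof}
The right-hand side of \eqref{eq:main} is bounded and analytic on $\Re t>1$, where the integers violate the Blaschke condition. So the entropy sequence determines this function. By Stieltjes inversion and $g_\mu(\infty)=0$, it determines $g_\mu$.

For symmetric $\mu$, uniqueness in Lemma~\ref{lem:fixed} shows that $\Omega_y$ preserves the positive imaginary axis. Hence $\omega_\mu(y)=i\sqrt y\,e^{g_\mu(y)}\in\Cplus$. Letting $z\to0$ in \eqref{eq:fixed} gives $K_\mu(\omega_\mu(y))=-\omega_\mu(y)/y$. Thus $g_\mu$ determines $K_\mu$ on a nondegenerate segment of $\Cplus$, and so it determines $\mu$.
\end{proof}

\subsection{Determinants of free sums}
If $X$ is a self-adjoint variable with law $\mu$ in a tracial von Neumann algebra, then $e^{\Gamma(\mu)}$ is its Fuglede--Kadison determinant $\Delta(X)$. The function $g_\mu$ also governs this determinant along free sums.

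\begin{corollary}\label{cor:free}
Let $\mu\in\Ptwo$ with $\Gamma(\mu)>-\infty$. Then
\[
E(p)=\Gamma(\mu^{\boxplus p})-\frac12\log\frac{(p-1)^{p-1}}{p^{p-2}}
\]
is nondecreasing and concave on $[1,\infty)$, with the convention $0^0=1$. In particular, if $X_1,\ldots,X_n$ are free self-adjoint variables with law $\mu$, then
\[
\Delta(X_1+\cdots+X_n)^2\ge\frac{(n-1)^{n-1}}{n^{n-2}}\,\Delta(X_1)^2,
\]
and equality holds for $\mu=\bb$.
\end{corollary}

\begin{proof}
By \eqref{eq:free-power}, $|F_{\mu^{\boxplus q}}(0)|=q(q-1)^{-1/2}e^{g_\mu(q-1)}$ for $q>1$. Applying this to both sides of $(\mu^{\boxplus p})^{\boxplus q}=\mu^{\boxplus pq}$ gives
\[
g_{\mu^{\boxplus p}}(q-1)=g_\mu(pq-1)+\frac12\log\frac{p^2(q-1)}{pq-1}.
\]
We integrate against $q^{-2}dq$ on $(1,\infty)$ and use \eqref{eq:representation}. With $u=1/q$, the last term contributes
\[
\frac12\int_0^1\log\frac{p^2(1-u)}{p-u}\,du=\frac12\log\frac{(p-1)^{p-1}}{p^{p-2}}.
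\]
Therefore $E(p)=p\int_p^\infty g_\mu(r-1)\,r^{-2}dr$. This is continuous on $[1,\infty)$. Since $g_\mu$ is finite and continuous, for $p>1$ we have
\[
E'(p)=\int_p^\infty\frac{g_\mu(r-1)-g_\mu(p-1)}{r^2}\,dr=\int_{p-1}^\infty\frac{dg_\mu(y)}{1+y},
\]
which is nonnegative and nonincreasing. The determinant inequality is $E(n)\ge E(1)$. Finally $\omega_\bb(y)=i\sqrt y$, so $E\equiv0$ when $\mu=\bb$.
\end{proof}

\section{The cone of entropy inequalities}\label{sec:cone}

After division by a large constant, the measure $dg_\mu$ in \eqref{eq:main} can imitate any finitely supported measure. To show this we use laws whose atoms lie on widely separated scales. The simplest ones are four-point laws as in \cite[Example 4.1]{Pan}, but with arbitrary weights.

\begin{lemma}\label{lem:test}
Let $y_1>\cdots>y_J>0$ and $\beta_1,\ldots,\beta_J>0$. There are symmetric laws $\mu^L\in\Pzeroone$, $L\ge1$, each carried by $2J+2$ nonzero points, such that for every $t>0$,
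\[
\lim_{L\to\infty}\frac1L\,\Gamma\bigl((\mu^L)_t\mid\bb\bigr)=\sum_{k=1}^J\beta_k\frac{y_k}{t+y_k}.
\]
\end{lemma}

\begin{proof}
Define $\alpha_k>0$ by $\alpha_1+\cdots+\alpha_k=1/y_k$. Put $b_0=0$, $b_k=\beta_1+\cdots+\beta_k$, and $\varepsilon_k=e^{-2Lb_k}$. Consider
\[
K(z)=\sum_{k=1}^J\frac{\alpha_k\varepsilon_{k-1}z}{z^2-\varepsilon_{k-1}}+\frac{\varepsilon_J}z.
\]
Then $K=v_LG_\nu$, where $\nu$ is a symmetric law with $2J+1$ atoms, one of them at $0$, and
\[
v_L=\sum_{k=1}^J\alpha_k\varepsilon_{k-1}+\varepsilon_J\longrightarrow\alpha_1.
\]
By \eqref{eq:nevanlinna}, $K=K_\eta$ for a symmetric law $\eta$ of variance $v_L$. It is carried by the $2J+2$ zeros of $z-K(z)$, and $0$ is not among them. Set $\mu^L=D_{1/\sqrt{v_L}}\,\eta$, so that
\[
\Gamma\bigl((\mu^L)_t\mid\bb\bigr)=-\Gamma(\eta^{\uplus t})+\tfrac12\log(tv_L).
\]
By \eqref{eq:axis} and \eqref{eq:h},
\[
-\Gamma(\eta^{\uplus t})=\frac12\int_0^\infty\Bigl(\frac1{1+tV(s)}-\frac s{1+s}\Bigr)\frac{ds}s,
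\qquad
V(s)=\sum_{k=1}^J\frac{\alpha_k\varepsilon_{k-1}}{s+\varepsilon_{k-1}}+\frac{\varepsilon_J}s.
\]
Since $V(s)\le v_L/s$, the range $s\ge1$ contributes $O(1)$ as $L\to\infty$. On $(0,1)$ the term $s/(1+s)$ also contributes $O(1)$. Substituting $s=e^{-2Lb}$, we obtain
\[
\frac1L\,\Gamma\bigl((\mu^L)_t\mid\bb\bigr)=\int_0^\infty\frac{db}{1+tV(e^{-2Lb})}+O\Bigl(\frac1L\Bigr).
\]
For $b>b_J$ we have $V(e^{-2Lb})\ge e^{2L(b-b_J)}$, so this range contributes at most $1/(2Lt)$. For $b_{k-1}<b<b_k$ we have $V(e^{-2Lb})\to\alpha_1+\cdots+\alpha_k=1/y_k$. Bounded convergence on $(0,b_J)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
By \eqref{eq:main}, every entropy vector is an integral of elements of $\mathcal C_N$, so it lies in $\mathcal C_N$. The vectors $\bigl(\sum_k\beta_ky_k/(n+y_k)\bigr)_{n=1}^N$, with $\beta_k>0$ and distinct $y_k>0$, are dense in $\mathcal C_N$. By Lemma~\ref{lem:test}, each is a limit of positive multiples of entropy vectors. This proves the first assertion.

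Put $R(y)=\sum_nc_n/(n+y)$. Then
\begin{equation}\label{eq:R}
\sum_{n=1}^Nc_n\Gamma(\mu_n\mid\bb)=\int_0^\infty yR(y)\,dg_\mu(y).
\end{equation}
So (c) implies (a), and (a) clearly implies (b). If (c) fails, then $R(y_1)<0$ for some $y_1>0$. Lemma~\ref{lem:test} with $J=1$ then gives symmetric four-point laws along which the sum tends to $-\infty$. Hence (b) implies (c).

Finally, assume (c) with $c\ne0$. The rational function $R$ has finitely many zeros, and $dg_\mu$ has no atoms. So \eqref{eq:R} vanishes only when $dg_\mu=0$, that is, when $\mu=\bb$.
\end{proof}

\begin{example}[Three summands]
Intersect $\mathcal C_3$ with the plane $d_1+d_3=1$ and write $x=d_3$. The closure of the set of generators becomes the parabolic arc $d_2=2x(1-x)$, $\frac14\le x\le\frac12$. Its convex hull is the region between this arc and the chord $d_2=(1+2x)/4$. These are the two inequalities in \eqref{eq:three}.
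\end{example}

\section{Higher-order monotonicity for other functionals}\label{sec:functionals}

\subsection{Boolean powers as averages of the free heat flow}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Fix $t>0$. If $\nu$ is carried by $[-M,M]$, then $|x|\le M+y|m|+2\sqrt{yv}$ on the support of $\lambda_y$. Hence the points $tx/(t+y)$ in \eqref{eq:average} stay in a bounded set, and both sides are continuous for the $C^2$ norm on a large compact interval. It suffices to treat $f(x)=1/(z-x)$ with $z\in\Cplus$. Indeed, expansion at $z=\infty$ then gives the identity for polynomials, which are dense.

For this $f$, put $\zeta(y)=z(1+y/t)$. We have
\[
f''\Bigl(\frac{tx}{t+y}\Bigr)=\frac{(t+y)^3}{t^3}\,\frac2{(\zeta(y)-x)^3}.
\]
By \eqref{eq:Omega}, the last term of \eqref{eq:average} therefore equals
\begin{equation}\label{eq:last-term}
\frac1t\int_0^\infty yv\,G''_{\lambda_y}(\zeta(y))\,dy=-\frac1t\int_0^\infty\Omega_y''(\zeta(y))\,dy.
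\end{equation}
We show that the last integrand is an exact derivative. Write $K=K_\mu$ and
\[
w=\Omega_y(\zeta(y)),\qquad A=\frac1{1+yK'(w)},\qquad B=\frac zt-K(w).
\]
Note that $\Im B>0$. Differentiating \eqref{eq:fixed} twice in the complex variable gives $\Omega_y'(\zeta)=A$ and $\Omega_y''(\zeta)=-yK''(w)A^3$. Equation \eqref{eq:fixed} also says that $w=z+yB$. With dots denoting derivatives in $y$, it follows that
\[
\dot w=AB,\qquad\dot B=-K'(w)AB,\qquad\dot A=-A^2\bigl(K'(w)+yK''(w)AB\bigr).
\]
Therefore
\[
\frac d{dy}\frac AB=\frac{\dot A}B-\frac{A\dot B}{B^2}=-yK''(w)A^3=\Omega_y''(\zeta(y)).
\]
At $y=0$ we have $A/B=t/(z-tK(z))=t\,G_{\mu^{\uplus t}}(z)$. As $y\to\infty$, the bound $\Im w\ge(1+y/t)\Im z$ gives $K(w)\to m$ and $y|K'(w)|\le yv/(\Im w)^2\to0$. So $A/B\to t/(z-tm)$. Thus \eqref{eq:last-term} equals $G_{\mu^{\uplus t}}(z)-1/(z-tm)$, as required.
\end{proof}

\begin{remark}
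Let $C$ have law $\nu$, and let $S$ be a standard semicircular variable free from $C$ with respect to a trace $\tau$. With $t=1$ and $u=y/(1+y)$, formula \eqref{eq:average} becomes
\[
\int f\,d\mu=f(m)+v\int_0^1u\,\tau\Bigl[f''\bigl((1-u)C+\sqrt{vu(1-u)}\,S+um\bigr)\Bigr]du.
\]
So the gap in Jensen's inequality for $\mu$ is an average of $f''$ along a free Brownian bridge from the Nevanlinna measure to the mean.
\end{remark}

\subsection{The classification for symmetric laws}

\begin{proof}[Proof of Theorem~\ref{thm:functionals}]
Let $\mu$ be symmetric, with $\rho=\mu^{(2)}$ carried by $[\alpha,\beta]\subset(0,\infty)$. If $\rho$ is a point mass, then $\mu_t=\mu$ and all derivatives vanish. Otherwise, let $m$, $v>0$ and $\lambda_y$ be attached to $\rho$ as in Theorem~\ref{thm:average}. Define a positive measure on $\R\times(0,\infty)$ by
\[
d\Pi(x,y)=vy\,d\lambda_y(x)\,dy.
\]
It satisfies $\int(t+y)^{-3}d\Pi=v/(2t)$. By \eqref{eq:square} and Theorem~\ref{thm:average} with $f(x)=\phi(x/t)$,
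\begin{equation}\label{eq:phi}
\int_\R\phi(x^2)\,d\mu_t(x)=\phi(m)+\int\phi''\Bigl(\frac x{t+y}\Bigr)\frac{d\Pi(x,y)}{(t+y)^3},\qquad\phi\in C^2(\R).
\end{equation}

\medskip
\noindent\textbf{Supports.}
Take $t=1$ and a function $\phi$ that vanishes on $[\alpha,\beta]$ and has $\phi''>0$ elsewhere. Then \eqref{eq:phi} shows that
\begin{equation}\label{eq:support}
\frac x{1+y}\in[\alpha,\beta]\qquad\text{for $\Pi$-almost every }(x,y).
\end{equation}
Hence $x/(t+y)$ lies almost everywhere in $I_t=[\alpha\min(1,1/t),\,\beta\max(1,1/t)]$. Applying \eqref{eq:phi} to functions that vanish on $I_t$ shows that $(\mu_t)^{(2)}$ is carried by $I_t$ as well. So \eqref{eq:phi} holds for every $\phi\in C^2(0,\infty)$. If $\phi\in C^{j+2}(0,\infty)$, we may differentiate it $j$ times under the integral sign.

\medskip
\noindent\textbf{Derivatives.}
Put $\psi_k(a)=\frac{d^{k+2}}{da^{k+2}}\bigl(a^k\phi(a)\bigr)$ for $0\le k\le j$, so that $\psi_0=\phi''$. Leibniz's rule gives $\psi_{k+1}(a)=a\psi_k'(a)+(k+3)\psi_k(a)$ for $k<j$. Consequently,
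\[
-\frac\partial{\partial t}\Bigl[\frac1{(t+y)^{k+3}}\,\psi_k\Bigl(\frac x{t+y}\Bigr)\Bigr]
=\frac1{(t+y)^{k+4}}\,\psi_{k+1}\Bigl(\frac x{t+y}\Bigr).
\]
By induction,
\begin{equation}\label{eq:derivative}
(-1)^j\frac{d^j}{dt^j}\int_\R\phi(x^2)\,d\mu_t(x)=\int\psi_j\Bigl(\frac x{t+y}\Bigr)\frac{d\Pi(x,y)}{(t+y)^{j+3}}.
\end{equation}
This proves that (ii) implies (i).

Conversely, if (ii) fails, then $\psi_j<0$ on some interval $[\alpha,\beta]$ with $0<\alpha<\beta$. Let $\mu$ be uniform on $\{\pm\sqrt\alpha,\pm\sqrt\beta\}$. Then $\Pi\ne0$, and by \eqref{eq:support} the right-hand side of \eqref{eq:derivative} is negative at $t=1$. So (i) fails.
\end{proof}

\begin{example}[Moments and conserved quantities]
For $\phi(a)=a^q$ one has $\psi_j(a)=(q-1)q(q+1)\cdots(q+j)\,a^{q-2}$. Thus, for the laws in Theorem~\ref{thm:functionals}, the moment $\int|x|^pd\mu_t$ is completely monotone in $t$ for every real $p\ge2$ and for $-2\le p\le0$.

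Applying the case $j=1$ to $\pm\phi$ shows that the conserved $C^3$ functionals are exactly the linear combinations of $1$, $x^2$ and $x^{-2}$. The conservation of $\int x^{-2}d\mu_t$ was observed in \cite{CP}. Symmetry cannot be dropped here, since the law of Example~\ref{ex:two-point} has $\int x^{-2}d\mu_t=1+4/t$.
\end{example}

\subsection{Fisher information and nonsymmetric laws}
The convergence proof in \cite{Pan} rests on the bounds $h_1(s)/t\le h_t(s)\le h_1(s)$ for $t\ge1$, where
\[
h_t(s)=\int_\R\frac{d\mu_t(x)}{x^2+s}.
\]
Both bounds are consequences of a Stieltjes representation, obtained by treating time as the spectral parameter.

\begin{lemma}\label{lem:duality}
For every probability measure $\mu$ on $\R$ and every $s>0$, there is a finite positive measure $\pi_s$ on $\R$ such that
\[
s\,h_t(s)=\int_\R\frac{d\pi_s(x)}{1+tx^2},\qquad t>0.
\]
\end{lemma}

\begin{proof}
The function $\widetilde F(\zeta)=\zeta-s^{-1/2}K_\mu(-\sqrt s/\zeta)$ is analytic on $\Cplus$ and satisfies $\Im\widetilde F(\zeta)\ge\Im\zeta$. So $1/\widetilde F$ maps $\Cplus$ into the lower half-plane and is bounded by $1/\Im\zeta$. By the Nevanlinna representation, it is the Cauchy transform of a finite positive measure $\pi_s$. Take $\zeta=i/\sqrt t$. By \eqref{eq:flow} and \eqref{eq:h},
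\[
s\,h_t(s)=\Re\frac{\zeta}{\widetilde F(\zeta)}=\int_\R\Re\frac\zeta{\zeta-x}\,d\pi_s(x)=\int_\R\frac{d\pi_s(x)}{1+tx^2}.\qedhere
\]
\end{proof}

Combined with \eqref{eq:axis}, this lemma gives a second route to the complete monotonicity in Theorem~\ref{thm:stieltjes}, without the identification of the measure $dg_\mu$. It also applies to the Boolean Fisher information of a symmetric law,
\[
\Psi(\mu)=\iint\frac{\log x^2-\log y^2}{x^2-y^2}\,d\mu(x)\,d\mu(y).
\]

\begin{corollary}\label{cor:fisher}
If $\mu$ is symmetric and $\Psi(\mu)<\infty$, then $t\mapsto\Psi(\mu_t)$ is completely monotone. If $\mu\in\Ptwo$, symmetric or not, and $0<p<2$, then $t\mapsto\int|x|^p\,d\mu_t$ is a Bernstein function.
\end{corollary}

\begin{proof}
By \cite[Lemma 2.1]{Pan}, $\Psi(\mu_t)=\int_0^\infty h_t(s)^2\,ds$. Lemma~\ref{lem:duality} shows that each $h_t(s)^2$ is completely monotone in $t$. It also gives $h_t\le\max(1,1/t)\,h_1$, so the integral is finite. This proves the first claim.

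For the second, there is a constant $c_p>0$ such that
\[
\int_\R|x|^p\,d\mu_t(x)=c_p\int_0^\infty\bigl(1-s\,h_t(s)\bigr)s^{p/2-1}\,ds<\infty.
\]
By Lemma~\ref{lem:duality}, each nonnegative function $t\mapsto1-s\,h_t(s)$ is a Bernstein function.
\end{proof}

\end{document}
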